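\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\worst}{worst}

\begin{document}

\title{Point Voting under Uncertainty:\\ When Local Dominance Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meir proved that in a nonatomic Plurality election with candidate-wise uncertainty, voters who abandon locally dominated votes reach an equilibrium, from every initial profile and in every order of moves.

We extend the model to rules in which a voter distributes points according to one of finitely many patterns, and determine exactly when this theorem holds. Convergence is guaranteed for every number of candidates if and only if any two parts of a pattern can be merged into one part larger than both. This covers Plurality, and also cumulative and quadratic voting with indivisible credits and no negative votes. Approval and range voting also reach an equilibrium, provided that voters leave their grades for hopeless candidates unchanged. Under every positional scoring rule the process stops, though possibly not at an equilibrium, if voters never raise a hopeless candidate.

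We also answer a question of Meir: with enough candidates, Plurality voters who minimize worst-case regret can cycle even when they all have the same uncertainty level.
\end{abstract}

\section{Introduction}

A committee member has three points to spread among several proposals, and a straw poll shows that one of the proposals she backs is out of the race. She takes that point back and adds it to her favorite among the remaining contenders. Her colleagues revise their ballots too, and a new poll is taken. Must the revisions come to an end? Would the answer change if she could give at most one point to each proposal?

For voters who know the scores exactly, the answers to such questions are mostly negative. Plurality converges under suitable best responses~\cite{MPRJ10}, but among positional scoring rules only Veto shares this property~\cite{LR16}.

Meir, Lev and Rosenschein~\cite{MLR14} proposed a model of voters who do not know the scores exactly. Each voter regards all score vectors near the poll as possible. She gives up her vote when it is \emph{locally dominated}, meaning that another vote is never worse in these states and is sometimes better. Meir~\cite{Meir15} proved that in the nonatomic version of this model, with a candidate-wise distance, every sequence of such moves is finite under Plurality. Voters may differ in their uncertainty, start anywhere, and move simultaneously.

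Later work broadened the beliefs allowed under Plurality~\cite{LMOP19,SD26}, and treated Veto with one voter moving at a time~\cite{LMOP19} and elections on several binary issues~\cite{KMRX23}. We know of no earlier result of this kind for cumulative, quadratic, approval or range voting.

\subsection{Research goals}
We want to find the property of Plurality that is responsible for Meir's theorem, and to prove the theorem for every rule that has this property, with the same freedom in beliefs, initial profile and order of moves. For other rules, we ask whether a simple restriction on the moves restores convergence.

\subsection{Our contribution}
All results concern the nonatomic model with candidate-wise uncertainty, in which voters move in finitely many blocks.

Our main result (Theorem~\ref{th:main}) classifies the rules given by a finite list of point patterns. Local dominance converges for every number of candidates exactly when the rule is \emph{mergeable}: any two parts of a pattern can be replaced by a single larger part. Meir's theorem is the case of one pattern with one part. If a rule is not mergeable and voters may omit parts, then with enough candidates there are cycles even among voters who share one uncertainty level and give points only to possible winners.

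The positive half follows from Theorem~\ref{th:converge}, which allows each voter her own set of ballots. That theorem also covers approval and range voters who leave hopeless candidates untouched, and positional voters who never raise a hopeless candidate.

Finally, Meir~\cite{Meir15} asked whether regret minimization is acyclic when all voters have the same uncertainty level. Theorem~\ref{th:regret} shows that it is not.

\section{The Formal Model}

\paragraph{Basic notations}
Let $M$ be a set of $m$ candidates, and let $\vec e_c$ be the unit vector of $c\in M$. As in~\cite{Meir15}, the population consists of finitely many blocks of identical voters who move together, and ``voter $i$'' is a member of block $i$. The block has a mass $\mu_i>0$, a strict preference order $\succ_i$, and a finite set of ballots $B_i\subset\mathbb R_+^M$. We write $\best(W)$ and $\worst(W)$ for the most and least preferred members of $W\subseteq M$, according to the voter under discussion.

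If each voter $i$ casts $\vec b_i$, the score vector is $\vec s=\bar{\vec s}+\sum_i\mu_i\vec b_i$. The \emph{base scores} $\bar{\vec s}\in\mathbb R_+^M$ come from non-strategic voters. A \emph{leader} is a candidate with maximal score.

\paragraph{Point rules}
A \emph{pattern} is a finite multiset of positive numbers, called its \emph{parts}. Unions of patterns are multiset unions. A \emph{point rule} is a finite set $\PP$ of patterns. Its ballots, for any $M$, are the vectors in $\mathbb R_+^M$ whose positive entries form a pattern of $\PP$.

\begin{definition}
A point rule $\PP$ is \emph{mergeable} if whenever $\rho\cup\{\alpha,\beta\}\in\PP$, there is $\gamma>\max\{\alpha,\beta\}$ with $\rho\cup\{\gamma\}\in\PP$.
\end{definition}

Suppose that a voter has a fixed number of indivisible credits, and that $j$ credits buy $\varphi(j)$ points for a candidate, where $\varphi$ is strictly increasing and $\varphi(0)=0$. Every such rule is mergeable. One credit gives Plurality, $\varphi(j)=j$ gives cumulative voting, and $\varphi(j)=\sqrt j$ gives quadratic voting without negative votes. For $k\ge2$, the rules $k$-approval, $k$-limited voting (at most $k$ approvals) and top-$k$ Borda are not mergeable.

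\section{Uncertainty and Strategic Voting}

\subsection{Distance-based uncertainty}
Given $\vec s$, voter $i$ considers $\vec s'$ possible if $\ell_i(s(c))\le s'(c)\le h_i(s(c))$ for all $c$. Here $\ell_i,h_i$ are strictly increasing functions with $\ell_i(x)\le x\le h_i(x)$. This is what we mean by \emph{candidate-wise uncertainty}. With uncertainty level $r$, the multiplicative distance gives the interval $[x/(1+r),x(1+r)]$, and the $\ell_\infty$ distance gives $[x-r,x+r]$. Our convergence results allow $\ell_i,h_i$ to change from step to step.

Let $\lambda=\max_c\ell_i(s(c))$. The \emph{possible winners} for $i$ are
\[
W=\{c\in M: h_i(s(c))\ge\lambda\},
\]
and the other candidates are \emph{hopeless}. A hopeless candidate leads in no possible state. Giving the score $\lambda$ to all of $W$ produces a possible state whose leaders are exactly $W$. Also, $W$ is a \emph{top set}: if $c\in W$ and $s(c')\ge s(c)$, then $c'\in W$.

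\paragraph{Voter influence}
A single ballot has no mass, so it matters only among tied leaders. We let a possible state come with an arbitrary vector $\vec u\in\mathbb R^M$ of residual points, which have no mass either. If the voter casts $\vec b$, the winner is the leader of $\vec s'$ that maximizes $u(c)+b(c)$. Any remaining tie is broken by a fixed order. Thus every change in the margin between two tied candidates may be decisive, as in the calculus of voting~\cite{MW93} and the sharp pivot property of~\cite{LMOP19}.

For Plurality, this differs from the convention of~\cite{Meir15} only when $h_i(s(c))=\lambda$ for some $c$. Appendix~\ref{apx:ties} shows that our convergence theorem covers Meir's moves in those states too.

\subsection{Local dominance}
A ballot $\vec b'$ \emph{dominates} $\vec b$ if its outcome is at least as good for the voter in every possible state, and better in some. Call $\vec d\in\mathbb R^M$ \emph{monotone on $W$} if $d(x)\ge d(y)$ whenever $x,y\in W$ and $x\succ y$. The next lemma is essentially the pivot-graph test of Lev et al.~\cite{LMOP19}, for a clique.

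\begin{lemma}\label{lem:dom}
$\vec b'$ dominates $\vec b$ if and only if $\vec d=\vec b'-\vec b$ is monotone and non-constant on $W$.
\end{lemma}
\begin{proof}
Let $x\neq y$. We show that some possible state elects $x$ under $\vec b$ and $y$ under $\vec b'$ if and only if $x,y\in W$ and $d(y)>d(x)$. In such a state $x$ and $y$ are leaders, and
\[
b(y)-b(x)\le u(x)-u(y)\le b'(y)-b'(x).
\]
One of the inequalities is strict, since the final tie-breaking order is fixed. Conversely, tie all of $W$, choose $u(x)-u(y)$ strictly between these two bounds, and make the other entries of $\vec u$ very low.
\end{proof}

Dominance therefore depends on the scores only through $W$, and we speak of \emph{$W$-dominated} and \emph{$W$-undominated} ballots of $B_i$. It is a strict partial order, and it is empty if $|W|=1$.

\begin{definition}
In a \emph{weak LD move}, a voter replaces her ballot by an undominated ballot that dominates it. For any move from $\vec b$ to $\vec b'$, the \emph{increment} is $\vec b'-\vec b$ and the \emph{label} is the voter's current set of possible winners. The move \emph{raises} $c$ if $b'(c)>b(c)$. It is \emph{direct} if it raises no hopeless candidate.
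\end{definition}

In each step, an arbitrary nonempty set of voters move, all in response to the current scores. A \emph{voting equilibrium} is a profile in which no ballot is dominated, or equivalently, in which nobody has a weak LD move. There are finitely many profiles, so an infinite sequence of steps contains a cycle.

\section{Convergence with LD Voters}

\subsection{Strategic responses and possible winners}
Say that $B_i$ has the \emph{transfer property} if for all $\vec b\in B_i$ and $x\neq y$ with $b(x)>0$, some $\vec b'\in B_i$ has $b'(y)>b(y)$ and $b'(x)\le b(x)$, and agrees with $\vec b$ elsewhere. Symmetry among candidates is not required. The ballots of a mergeable rule have this property: move the part $b(x)$ to $y$ if $b(y)=0$, and otherwise merge the two parts on $y$.

\begin{lemma}\label{lem:transfer}
Suppose that $B_i$ has the transfer property, $|W|\ge2$, and $\vec b$ is $W$-undominated. Then
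\begin{enumerate}
\item $\vec b$ is zero outside $W$ and on $\worst(W)$;
\item $\vec b$ is $W'$-undominated for every $W'\supseteq W$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $b(x)>0$, where $x\notin W$ or $x=\worst(W)$, then a transfer from $x$ to $\best(W)$ dominates $\vec b$. This proves part~1.

Suppose that $\vec b'$ dominates $\vec b$ with respect to $W'$. Then $\vec d=\vec b'-\vec b$ is monotone on $W$. Since $\vec b$ is $W$-undominated, $\vec d$ is constant on $W$. Any ballot that $W$-dominates $\vec b'$ would therefore $W$-dominate $\vec b$, so $\vec b'$ is $W$-undominated too. Part~1, applied to both ballots, shows that $\vec d$ vanishes outside $W$ and on $\worst(W)$. Hence $\vec d=\vec 0$, a contradiction.
\end{proof}

We consider three kinds of voters.
\begin{itemize}
\item A \emph{transferring voter} has a ballot set with the transfer property. She may replace a dominated ballot by \emph{any} undominated ballot. This includes all weak LD moves.
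\item A \emph{grading voter} has $B_i=G^M$ for a finite set $G$ of grades, as in approval and range voting. She makes weak LD moves that leave the grades of hopeless candidates unchanged.
\item A \emph{positional voter} has as ballots the permutations of a fixed vector. She makes direct weak LD moves.
\end{itemize}
All these moves are direct. For transferring voters this is Lemma~\ref{lem:transfer}(1).

A \emph{loop} is a nonempty sequence of moves of one voter that returns to its first ballot. Each move must be permitted for its label, but the labels need not come from actual scores.

\begin{lemma}\label{lem:loop}
In a loop of a voter of any of the three kinds, no label contains all the labels of the loop.
\end{lemma}
\begin{proof}
Suppose that $W^*$ is such a label. Let $y=\best(W^*)$ and $z=\worst(W^*)$. In every move of the loop, $y$ is either hopeless or the best possible winner, and $z$ is either hopeless or the worst.

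\emph{Transferring voter.} The move that cyclically precedes a move with label $W^*$ ends at a $W$-undominated ballot, for some $W\subseteq W^*$. By Lemma~\ref{lem:transfer}(2) this ballot is $W^*$-undominated, so she cannot leave it.

\emph{Grading voter.} By Lemma~\ref{lem:dom}, when $|W|\ge2$ a ballot is $W$-undominated exactly if it gives $\max G$ to $\best(W)$ and $\min G$ to $\worst(W)$. After a move with label $W^*$, she gives $\max G$ to $y$ and $\min G$ to $z$. Every later move preserves these two grades. So her ballot is never again $W^*$-dominated, and that move cannot be repeated.

\emph{Positional voter.} We first show that a move from $\vec b$ to $\vec b'$ with label $W$ does not raise $\worst(W)$. If it does, then by monotonicity it raises all of $W$. Let $t=\min_{c\in W}b(c)$. All entries of $\vec b'$ on $W$ exceed $t$, but $\vec b'$ is a permutation of $\vec b$, so $b'(x)=t$ for some $x\notin W$. Exchanging the points of $x$ and $\worst(W)$ dominates $\vec b'$, a contradiction.

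Hence the loop raises neither $z$ nor any candidate outside $W^*$. Being a loop, it does not lower them either. But then a move with label $W^*$ has an increment that sums to zero on $W^*$ and is monotone and non-constant there. Such an increment is negative at $z$.
\end{proof}

\subsection{Existence of equilibrium and convergence}
The next lemma does not depend on the voting rule. The idea of examining the lowest score in a cycle is Meir's~\cite{Meir15}.

\begin{lemma}\label{lem:wide}
In a cycle of direct moves, the label of some move contains the labels of all moves.
\end{lemma}
\begin{proof}
Let $R$ be the set of candidates that are raised by some move of the cycle. Nobody changes the points of the other candidates, so their scores are constant. Let $s^*$ be the lowest score of a member of $R$ during the cycle, attained by $a^*$. Define
\[
C=R\cup\{c\notin R: s(c)\ge s^*\}.
\]
Members of $C$ always have score at least $s^*$. The other candidates have constant scores below $s^*$.

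Some move raises $a^*$ at a time when its score is $s^*$. Indeed, if that score is constant, any move that raises $a^*$ will do, and otherwise we take a step in which the score rises from $s^*$. This move is direct, so its label contains $a^*$. Being a top set, the label contains $C$.

Any label that is not contained in $C$ contains $C$, again because it is a top set. The labels containing $C$ form a chain under inclusion, since each consists of $C$ and a top set of the constant scores on $M\setminus C$. The largest member of this chain contains every label.
\end{proof}

\begin{theorem}\label{th:converge}
In any population of transferring, grading and positional voters with candidate-wise uncertainty, every sequence of steps is finite. If there are no positional voters, a sequence that cannot be extended ends in a voting equilibrium.
\end{theorem}
\begin{proof}
Suppose there is a cycle, and consider the voter who makes the move given by Lemma~\ref{lem:wide}. Her moves in the cycle form a loop that contradicts Lemma~\ref{lem:loop}.

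A transferring voter with a dominated ballot has a move, since $B_i$ is finite. So does a grading voter, who can give $\max G$ to $\best(W)$ and $\min G$ to $\worst(W)$ and keep her other grades.
\end{proof}

A positional voter may be left with a dominated ballot and no direct move. This cannot be repaired by allowing other moves, as there may be no equilibrium to reach.

\begin{proposition}\label{prop:noeq}
For every positional rule whose vector has a zero entry and at least two positive entries, there is a game with base scores and a single block that has no voting equilibrium.
\end{proposition}
\begin{proof}
Let $\alpha$ and $\beta$ be the largest and smallest positive entries. The block has mass~$1$ and favorite candidate $a$. Use the multiplicative distance, with $\kappa=(1+r)^{-2}$. Give $a$ the base score $A=(1+\beta/2)/\kappa$, and all others the base score~$1$. Take $\kappa$ so small that $\kappa\alpha<\beta/2$ and $A>1+\alpha$.

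Under any ballot $\vec b$, candidate $a$ leads, and the score needed to be a possible winner is $\kappa(A+b(a))\in(1,1+\beta)$. So $W=\{a\}\cup\{c:b(c)>0\}$, and $\worst(W)$ receives points. A candidate that receives none is either $a$ or hopeless. Exchanging its points with those of $\worst(W)$ dominates $\vec b$.
\end{proof}

\section{Which Point Rules Converge}

\begin{theorem}\label{th:main}
Let $\PP$ be a point rule whose patterns have at most $k$ parts.
\begin{enumerate}
\item If $\PP$ is mergeable, then for every $m$ and every population with candidate-wise uncertainty, every sequence of weak LD moves is finite.
\item If $\PP$ is not mergeable, then for every $m\ge2k+1$ there is a game with a cycle of weak LD moves.
\item If $\PP$ is not mergeable and is closed under deleting parts, then for all large enough $m$ there is such a cycle in which all voters have the same uncertainty level and every new ballot gives points only to possible winners.
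\end{enumerate}
Parts 2 and 3 hold for both the multiplicative and the $\ell_\infty$ distance.
\end{theorem}

Part~1 follows from Theorem~\ref{th:converge}, since all voters are transferring voters.

We describe cycles under the $\ell_\infty$ distance. There $W$ consists of the candidates whose score is within $g=2r$ of the maximum, so adding a constant to all scores changes nothing. No score in our cycles lies exactly on the threshold. They therefore carry over to the multiplicative distance: add a large number $D$ to all base scores, and set $(1+r)^{-2}=1-g/D$. If the old maximum was $x$, the new threshold is $D+x-g-gx/D$, and the last term tends to zero as $D$ grows.

\subsection{Short cycles}
Suppose that $\PP$ is not mergeable. Choose $\rho\cup\{\alpha_0,\beta_0\}\in\PP$ with $\alpha_0\ge\beta_0$, such that $\rho\cup\{\gamma\}\notin\PP$ for all $\gamma>\alpha_0$. Let $\alpha$ be the largest number that occurs in any $\tau$ with $\rho\cup\tau\in\PP$. Some such $\tau$ contains $\alpha$ and another part $\beta$. This is clear if $\alpha=\alpha_0$, and otherwise it holds because $\tau\ne\{\alpha\}$. Fix this $\tau$.

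A \emph{frame} is a set that consists, in decreasing order of preference, of a \emph{head}, $k$ \emph{spacers}, $|\rho|$ \emph{anchors} and a \emph{tail}. A ballot \emph{fits} the frame if it gives $\alpha$ to the head, the parts of $\rho$ to the anchors, and zero to the spacers and the tail.

\begin{lemma}\label{lem:frame}
A ballot that fits a frame $W$ is $W$-undominated.
\end{lemma}
\begin{proof}
Let $\vec b$ fit $W$, and let $\vec b'$ be a ballot such that $\vec d=\vec b'-\vec b$ is monotone on $W$. Since $\vec d$ is nonnegative at the tail, it is nonnegative on $W$. It vanishes at the last spacer, as otherwise $\vec b'$ has $k+1$ parts. Hence it vanishes at the anchors, and $\vec b'$ still gives them $\rho$. By the choice of $\alpha$, it then vanishes at the head, and thus on all of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(2)]
Take one block of mass~$1$, and two frames $F\cup\{z\}$ and $F\cup\{z'\}$ that differ only in their tails. Let $\vec b$ have the pattern $\rho\cup\tau$, fit $F\cup\{z\}$, and give $\beta$ to $z'$. This requires $k+1+|\rho|+|\tau|\le 2k+1$ candidates. Let $\vec b'$ be $\vec b$ with the points of $z$ and $z'$ exchanged.

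Choose the base scores so that, up to a common constant, the following holds under both ballots. The members of $F$ have score $3\beta$, the base scores of $z$ and $z'$ are $\beta$, and all other candidates have score~$0$. Let $g=3\beta/2$.

Under $\vec b$, the possible winners are $F\cup\{z'\}$. On this set, moving to $\vec b'$ only lowers the worst candidate, and $\vec b'$ is undominated by Lemma~\ref{lem:frame}. So this is a weak LD move. Under $\vec b'$ the possible winners are $F\cup\{z\}$, and in the same way the voter moves back.
\end{proof}

\subsection{Cycles of direct moves}
In the cycle above, the voter keeps reviving a candidate she dislikes. To exclude such moves we need a different construction. It shows that loops of the type forbidden by Lemma~\ref{lem:loop} can drive a whole population around a cycle.

A \emph{behavior} specifies the permitted moves for every $M$, preference order and label. It is \emph{neutral} if it is invariant under renaming candidates. We use two types of loops.

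A \emph{ladder} is given by intervals $V_0,\dots,V_L$ of the preference order, each of size at least two, where $L\ge1$ and $\best(V_{j-1})=\worst(V_j)$. The voter always gives $K$ points to a single candidate, for some fixed $K>0$. She starts at $\best(V_0)$. For $j=1,\dots,L$ she moves to $\best(V_j)$ with label $V_j$. She then returns to $\best(V_0)$ with label $V_0$.

A \emph{seed} is a loop whose ballots are supported in a fixed finite set $Z$, and which is permitted for every $M\supseteq Z$ when $M\setminus Z$ is ranked last. Its first move has label $M$ and an increment $\sigma\ne\vec0$ with $\sum_c\sigma(c)\ge0$. The labels of its other moves are subsets of $Z$ of a common size $w\ge2$.

\begin{lemma}\label{lem:engine}
Suppose that a neutral behavior permits all ladders (for some $K$) and a seed. Then for all large enough $m$ there is a game, with a common uncertainty level, that has a cycle consisting of moves of renamed ladders and seeds.
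\end{lemma}
The proof is in Appendix~\ref{apx:engine}.

\begin{proof}[Proof of Theorem~\ref{th:main}(3)]
Consider the behavior that permits the weak LD moves whose new ballot is supported in the label. Let $K$ be the largest part in $\PP$, so that $\{K\}\in\PP$. The ballot $K\vec e_{\best(W)}$ is $W$-undominated, because any increment from it is at most zero at $\best(W)$ and at least zero elsewhere. It dominates $K\vec e_x$ if $x\notin W$ or $x=\worst(W)$. So all ladders are permitted.

For the seed, let $Z$ consist, in decreasing order of preference, of $x_1,\dots,x_k$, two heads $y',y$, then $k$ spacers, $|\rho|$ anchors and a tail. Let $W$ and $W'$ be the frames with heads $y$ and $y'$. Let $\vec b$ and $\vec b'$ fit these frames and be zero outside them. They are ballots, as $\PP$ is closed under deleting parts.

For the same reason $\vec b+\beta\vec e_{x_1}$ is a ballot, and it $M$-dominates $\vec b$. Hence there is a weak LD move from $\vec b$ to some $\vec b+\sigma$ with label $M$. The increment from $\vec b$ to any ballot that $M$-dominates it is monotone and is nonnegative at $\worst(M)$. It has at most $k$ positive entries, so it is supported in $\{x_1,\dots,x_k\}$. Thus $\sigma\ge\vec0$, and the candidates outside $Z$ do not affect whether this move is permitted.

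Next the voter moves to $\vec b'$ with label $W'$, and then to $\vec b$ with label $W$. Within its label, each of these moves only raises the head, and each ends at an undominated ballot by Lemma~\ref{lem:frame}. This is a seed, and Lemma~\ref{lem:engine} applies.
\end{proof}

For $2$-limited voting, every new ballot in this cycle approves the best possible winner and does not approve the worst. So it is also a cycle of direct weak LD moves under approval voting. The restriction on grading voters in Theorem~\ref{th:converge} therefore cannot be weakened to directness.

\section{Regret Minimization}

Return to Plurality. The \emph{regret} of a vote in a state is the utility lost relative to the best vote for that state. A \emph{WCR voter} chooses a vote whose largest regret over the possible states is smallest. Meir~\cite{Meir15} proved that under candidate-wise uncertainty, when $|W|\ge2$, the unique such vote is $\best(W)$. He showed that WCR voters with a common uncertainty level converge from the truthful profile, and left open whether their game is acyclic.

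\begin{theorem}\label{th:regret}
For all large enough $m$, there is a nonatomic Plurality game in which all voters have the same uncertainty level and WCR moves form a cycle. This holds for both the multiplicative and the $\ell_\infty$ distance.
\end{theorem}
\begin{proof}
Every move of a ladder goes to the best candidate in its label, so it is a WCR move. For the seed, take $x\succ y\succ z$. The voter moves from $y$ to $x$ with label $M$, and back to $y$ with label $\{y,z\}$. Apply Lemma~\ref{lem:engine}.
\end{proof}
The masses in this game can be taken rational, so it can be split into the equal blocks used in~\cite{Meir15}.

\section{Discussion and Related Work}

The work closest to ours, after~\cite{Meir15}, is that of Lev et al.~\cite{LMOP19}. They define dominance for all score-based rules through pivot graphs. They prove convergence for Plurality and for Veto when these graphs are cliques and voters move one at a time. Their voter disregards her own ballot when reading the scores, whereas the move of a block changes the scores that its members see. This is why their result for Veto is consistent with Proposition~\ref{prop:noeq}.

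The term ``direct'' is borrowed from the direct replies of Meir et al.~\cite{MPRJ17}. Other restrictions on moves that give convergence beyond Plurality appear in~\cite{RE12,GLRVW13,OMPRJ15}. They concern voters who move one at a time, and are not based on distance-based uncertainty. Kloeckner~\cite{Kl20} shows that synchronous responses to polls can cycle under approval voting. By Theorem~\ref{th:converge}, this cannot happen to grading voters.

\subsection{Conclusion and Future Directions}
Among point rules, Meir's theorem holds exactly when a voter can always add a wasted part to her favorite contender without changing the rest of her ballot. Neither a single vote nor a constant total of points is needed.

\paragraph{Divisible ballots}
Lemmas~\ref{lem:transfer} and~\ref{lem:wide} do not use the finiteness of $B_i$. So cumulative and quadratic voting with divisible budgets have no cycles either. With infinitely many ballots, however, this does not imply that every sequence is finite.

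\paragraph{Order of moves}
Our cycles use a chosen initial profile and order of moves, and Lemma~\ref{lem:engine} needs many candidates. We do not know whether limited voting converges under a random order, or how few candidates suffice for a WCR cycle.

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Proof of Lemma~\ref{lem:engine}}\label{apx:engine}

The \emph{footprint} of a move is its label together with its increment. We first design three steps at the level of footprints and masses. We then find voters who can repeat these steps forever. Dividing the masses of ladder voters by $K$, we may assume $K=1$.

A \emph{shift} is a footprint $(V,\vec e_y-\vec e_x)$ with $y\in V$ and $x\neq y$. It is \emph{inner} if $x\in V$, and \emph{outer} otherwise. A ladder consists of $L$ inner shifts and one outer shift.

\paragraph{An episode}
Let $N=|Z|+1$ and $H=N+2w-1$, and assume $m>N$. Fix sets $W\subset Y\subset M$ with $|W|=w$ and $|Y|=N$. Fix distinct $a_1,a_3\in W$, and $a_2\in Y\setminus W$. Start from the vector $\vec s^0$ that equals $H$ on $a_1,a_2$ and $0$ elsewhere. Let $\eta>0$ be small.

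\emph{Step 1, with label $M$.} Rename $\sigma$ so that it is supported in $Y$ and its smallest entry on $Y$ is at $a_2$. That entry is at most zero, since $N>|Z|$. The other entries have a positive sum, since $\sigma\neq\vec0$ and $\sum_c\sigma(c)\ge0$. Apply, each with mass $\eta$, the $(N-1)!$ copies obtained by permuting $Y\setminus\{a_2\}$.

Every member of $Y\setminus\{a_2\}$ gains the same amount $\delta>0$, candidate $a_2$ loses some $\delta'\ge0$, and the total grows by some $\theta\ge0$. For small $\eta$ we have $\delta,\delta',\theta<1/2$. Call the result $\vec s^1$.

\emph{Step 2, with label $Y$.} Use inner shifts to turn $\vec s^1$ into
\[
s^2(a_1)=H+2+\theta,\qquad s^2=3\text{ on }W\setminus\{a_1\},\qquad s^2=1\text{ on }Y\setminus W,
\]
with $s^2=0$ outside $Y$. This is possible because both vectors are supported in $Y$ and sum to $2H+\theta$.

\emph{Step 3, with label $W$.} For each copy used in Step~1, apply all the remaining moves of the seed with mass $\eta$. Rename each of these moves so that its label is $W$ and its increment is supported in $Y$. The increments of a loop sum to zero, so the total returns to $2H$. For small $\eta$, these moves change each score by less than $1/2$.

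In the same step, use outer shifts to move the remaining positive score of each member of $Y\setminus W$ to $a_1$. Also use inner shifts to leave $H$ on $a_1,a_3$ and $0$ on the rest of $W$. The result is $\vec s^0$ with $a_2$ and $a_3$ exchanged.

Set $g=H+\delta/2$. The thresholds in $\vec s^0,\vec s^1,\vec s^2$ are
\[
-\delta/2,\qquad \delta/2,\qquad 2+\theta-\delta/2 .
\]
So the sets of possible winners are $M$, $Y$ and $W$, as required, and no score equals a threshold. Apart from the label $M$, the episode does not depend on $m$.

\paragraph{Grouping the episode into loops}
The seed footprints fall into $(N-1)!$ groups, each with one renamed copy of every move of the seed.

Let $\kappa>0$ be the total mass of the outer shifts. By adding pairs of opposite inner shifts to Step~2, we make the total mass of the inner shifts equal to $L\kappa$ for an integer $L\ge1$. Lay the outer shifts along an interval of length $\kappa$, and the inner shifts along $L$ copies of that interval. Cut all copies at every endpoint. This splits the shifts into finitely many bundles, each with one outer shift and $L$ inner shifts of equal mass.

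If $m\ge(L+1)N$, each bundle has a ladder whose labels have the same sizes as its own. Two inner shifts with labels of equal size are renamings of each other, and so are two outer shifts.

We have obtained a finite list of loops $\Lambda$, each with a mass. The entries $e$ of the episode, after the splitting, correspond bijectively to the pairs $(\Lambda,j)$, where $j$ indexes a move of $\Lambda$. Each $e$ has the mass of its loop, and some permutation $\tau_e$ of $M$ maps the footprint of the $j$th move of $\Lambda$ to the footprint of $e$.

\paragraph{The population}
For every pair $(\Lambda,j)$ and every permutation $\pi$ of $M$, create a block $(\Lambda,j,\pi)$ with the mass of $\Lambda$. It follows the loop $\Lambda$ renamed by $\pi$, and initially holds the ballot that precedes move $j$. By symmetry, these blocks together give the same score to all candidates. We take $\vec s^0$ as the base scores.

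Form a directed multigraph on the two-element subsets of $M$. It has one arc for each permutation $\pi$, from $\{\pi a_1,\pi a_2\}$ to $\{\pi a_1,\pi a_3\}$. All in-degrees and out-degrees are equal. Any two pairs that share one candidate are joined by an arc, so the graph is connected. Hence it has an Euler tour starting at $\{a_1,a_2\}$.

When the tour traverses the arc $\pi$, run the episode renamed by $\pi$. The entry $e$ corresponding to $(\Lambda,j)$ is carried out by the block $(\Lambda,j,\pi\tau_e)$, whose next move has exactly the required footprint and mass. For fixed $e$, the map $\pi\mapsto\pi\tau_e$ is a bijection. So each block moves exactly once in the tour, and still holds its initial ballot when called.

At each vertex of the tour the scores are, up to a common constant, $H$ on the current pair and $0$ elsewhere. Thus every move is made when its label is the actual set of possible winners.

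After the tour, the block $(\Lambda,j,\pi)$ holds the initial ballot of $(\Lambda,j+1,\pi)$, with indices taken cyclically. These two blocks have the same mass and preferences. The tour can therefore be repeated forever, and some profile recurs. \qed

\section{Candidates on the Threshold}\label{apx:ties}

In~\cite{Meir15}, a Plurality vote for a tied leader elects that leader, and otherwise an unknown order breaks the tie. Consider a weak LD move from $x$ to $y$ under that convention. Meir shows that $y\in W\setminus\{\worst(W)\}$, so $y$ is undominated in our sense. If $x$ is hopeless or $x=\worst(W)$, this is a move of a transferring voter.

Otherwise $x\in W$, and $x\succ z$ for some $z\in W$. The state that ties all of $W$ at score $\lambda$ shows that $y\succ x$. If $y$ were not a leader of $\vec s$, we could lower $y$ in that state and let the order favor $z$. A vote for $x$ would then be better than a vote for $y$, which is impossible.

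So the only additional moves are \emph{promotions}, in which a Plurality voter leaves a possible winner for a current leader that she prefers.

\begin{proposition}
The finiteness statement of Theorem~\ref{th:converge} holds even if Plurality voters may also make promotions.
\end{proposition}
\begin{proof}
Promotions are direct. Given a cycle, define $R,s^*,a^*,C$ as in Lemma~\ref{lem:wide}. Call a move \emph{wide} if its label contains $C$.

Consider a voter who makes a wide move. Her largest label contains all her labels, so by Lemma~\ref{lem:loop} she makes a promotion, and is a Plurality voter. All her votes lie in $R$, so all her wide moves go up in her order. Her move to the least preferred candidate among her votes goes down. It is therefore neither wide nor a promotion. Its label lies in $C$ and contains a candidate that she ranks below all her votes. Hence, in a wide move, her old vote is neither hopeless nor the worst possible winner. Thus every wide move is a promotion.

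The move that raises $a^*$ at score $s^*$ is wide, so $a^*$ is then a leader. At that time all members of $C$ are leaders, with score $s^*$. Whenever this holds, all moves are wide, hence are promotions, and preserve the total score of $R$. No member of $R$ drops below $s^*$, so the scores do not change. By induction every move of the cycle is a promotion. This is impossible, as promotions go up in the voter's order.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GLRVW13} U.~Grandi, A.~Loreggia, F.~Rossi, K.~B. Venable and T.~Walsh. Restricted manipulation in iterative voting: convergence and Condorcet efficiency. arXiv:1303.0787, 2013.

\bibitem{KMRX23} J.~Kavner, R.~Meir, F.~Rossi and L.~Xia. Convergence in multi-issue iterative voting under uncertainty. In \emph{IJCAI}, 2023. arXiv:2301.08873.

\bibitem{Kl20} B.~Kloeckner. Cycles in synchronous iterative voting: general robustness and examples in Approval Voting. arXiv:2001.04216, 2020.

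\bibitem{LMOP19} O.~Lev, R.~Meir, S.~Obraztsova and M.~Polukarov. Heuristic voting as ordinal dominance strategies. In \emph{AAAI}, 2019. arXiv:1811.05529.

\bibitem{LR16} O.~Lev and J.~S. Rosenschein. Convergence of iterative scoring rules. \emph{Journal of Artificial Intelligence Research}, 57:573--591, 2016.

\bibitem{Meir15} R.~Meir. Plurality voting under uncertainty. In \emph{AAAI}, 2015. arXiv:1411.4949.

\bibitem{MLR14} R.~Meir, O.~Lev and J.~S. Rosenschein. A local-dominance theory of voting equilibria. In \emph{ACM EC}, 2014. arXiv:1404.4688.

\bibitem{MPRJ10} R.~Meir, M.~Polukarov, J.~S. Rosenschein and N.~R. Jennings. Convergence to equilibria in Plurality voting. In \emph{AAAI}, 2010.

\bibitem{MPRJ17} R.~Meir, M.~Polukarov, J.~S. Rosenschein and N.~R. Jennings. Acyclic games and iterative voting. arXiv:1606.05837, 2016.

\bibitem{MW93} R.~B. Myerson and R.~J. Weber. A theory of voting equilibria. \emph{American Political Science Review}, 87(1):102--114, 1993.

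\bibitem{OMPRJ15} S.~Obraztsova, E.~Markakis, M.~Polukarov, Z.~Rabinovich and N.~R. Jennings. On the convergence of iterative voting: how restrictive should restricted dynamics be? In \emph{AAAI}, 2015.

\bibitem{RE12} A.~Reijngoud and U.~Endriss. Voter response to iterated poll information. In \emph{AAMAS}, 2012.

\bibitem{SD26} H.~Surugue and S.~Destercke. An enriched model of strategic voting under uncertainty. arXiv:2605.15786, 2026.

\end{thebibliography}

\end{document}
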